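# A Square-Root Threshold for Contact Map Alignment: An Algorithm and a Matching Lower Bound under Lattice Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close two contact maps must be before a good alignment between them can be found efficiently. Suppose that the maps have at most $m$ contacts each and that an optimal alignment leaves $d$ contacts unshared. We give a randomized polynomial-time algorithm that leaves $O(d^2\log m)$ contacts unshared. It therefore aligns almost all contacts when $d=o(\sqrt{m/\log m})$.

We then assume that the shortest vector problem in lattices cannot be approximated within any polynomial factor in randomized polynomial time. Under this assumption, for every $\varepsilon>0$, no efficient algorithm distinguishes maps that share all but $m^{1/2+\varepsilon}$ of their contacts from maps that share at most $\varepsilon m$. This holds even for self-avoiding walks in the cubic lattice. Consequently the contact map distance can be approximated within $O(\sqrt{m\log m})$ and, under the same assumption, not within $m^{1/2-\varepsilon}$. The main tool is a line-versus-point test over the integers, whose soundness follows from the joints theorem of incidence geometry.

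## 1 Introduction

The *contact map overlap* is a standard combinatorial measure of the similarity of two protein folds. A fold is represented by a graph on its ordered residues, and one seeks an order-preserving alignment under which the two graphs share as many edges as possible. Carr, Lancia and Istrail [7] solved real instances by branch and cut. Their aim was to group proteins into structural families by means of provably good alignments. Wohlers et al. [23] later classified proteins with a metric based on the number of contacts that an optimal alignment fails to share. For such applications the basic task is to recognize that two folds are almost the same.

Most theoretical work concerns the approximation ratio for the number of shared contacts. Goldman, Istrail and Papadimitriou [10] proved MAX SNP-hardness for maps of degree one, and gave a constant-factor algorithm for walks in the square lattice. For three-dimensional chains of $n$ residues, Agarwal, Mustafa and Wang [1] gave an $O(\sqrt n)$-approximation, together with evidence that a polynomial factor is necessary. The exact problem on special classes of ordered graphs is studied in [14].

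Less is known about the number of unshared contacts, which we call the *distance*. For maps of degree one it is an edit distance between RNA tertiary structures, a problem shown to be MAX SNP-hard by Ma, Wang and Zhang [17]. We know of no earlier nontrivial approximation of the distance between arbitrary contact maps. Since distance zero is trivial to recognize, one might hope that nearly identical folds are always easy to align.

In this paper we determine how far this hope is justified. For maps with $m$ contacts at distance $o(\sqrt{m/\log m})$, we find in randomized polynomial time an alignment that shares $(1-o(1))m$ contacts. At distance $m^{1/2+\varepsilon}$, finding an alignment that shares even $\varepsilon m$ contacts is as hard as approximating shortest lattice vectors within a polynomial factor. The hardness of that problem is the usual worst-case assumption of lattice cryptography. Under it, the achievable overlap drops from almost everything to almost nothing at the exponent $1/2$.

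Our reduction compares a graph built from a system of linear equations with the graph of the corresponding homogeneous system. This idea is due to Cai, Fürer and Immerman [6]. O'Donnell, Wright, Wu and Zhou [19] used it to prove, under Feige's random 3XOR hypothesis, a constant gap for robust isomorphism of unordered graphs. Those constructions use finite groups, whose translations do not preserve an order.

We use translations of $\mathbb Z^2$ instead. A short translation of an $N\times N$ square loses about $N$ of its $N^2$ points, which is the source of the square root. To reach this exponent we need a constraint system with arbitrarily small soundness in which every label consists of at most two integers. Parallel repetition gives small soundness, but with long labels. The main new step, in Section 5, reduces them to length two.

## 2 The Contact Map Distance Problem

A *contact map* is a simple graph with a totally ordered vertex set. Its edges are called *contacts*. An *alignment* of $G$ and $H$ is a strictly increasing partial map from $V(G)$ to $V(H)$. A contact of $G$ is *shared* if it is mapped onto a contact of $H$, and the latter is then also called shared. The *cost* of an alignment is the total number of unshared contacts in the two maps.

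Let $\mathrm{ov}(G,H)$ be the largest possible number of shared contacts of $G$. The minimum cost is
$$d(G,H)=|E(G)|+|E(H)|-2\,\mathrm{ov}(G,H).$$
We write $m=\max\{|E(G)|,|E(H)|\}$ and assume $m\ge2$.

The vertices of a self-avoiding walk in $\mathbb Z^3$ are its *residues*. Its contact map joins two residues if they are at distance one and are not consecutive on the walk. Isolated vertices affect neither $\mathrm{ov}$ nor $d$. We write $[N]=\{1,\dots,N\}$.

**Theorem 1** *There is a randomized polynomial-time algorithm which, given any two contact maps at distance $d$, finds with high probability an alignment of cost $O(d^2\log m)$.*

### 2.1 Lattices and the Threshold

In the problem $\mathrm{GapSVP}_\gamma$ we are given a basis of a full-rank lattice in $\mathbb Q^k$. We must decide whether its shortest nonzero vector has Euclidean length at most $1$ or greater than $\gamma(k)$.

**Hypothesis L** *For no constant $c$ can $\mathrm{GapSVP}_{k^c}$ be solved in randomized polynomial time.*

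See [18] for background. The hypothesis is not known to follow from $NP\not\subseteq BPP$, and for $c>1/2$ the problem lies in $NP\cap coNP$ [2].

**Theorem 2** *For every $\varepsilon\in(0,1/2)$ there is a constant $c$ such that $\mathrm{GapSVP}_{k^c}$ has a deterministic polynomial-time Turing reduction to the following problem. The input consists of two self-avoiding walks in $\mathbb Z^3$, each with at most $m^{1+\varepsilon}$ residues, whose contact maps $G,H$ have exactly $m$ contacts and maximum degree one. The task is to distinguish*
$$\mathrm{ov}(G,H)\ge m-m^{1/2+\varepsilon}\qquad\text{from}\qquad \mathrm{ov}(G,H)\le\varepsilon m .$$
*In particular, under Hypothesis L this problem has no randomized polynomial-time algorithm.*

Section 3 proves Theorem 1. Sections 4 to 6 prove Theorem 2, passing from lattices to equations, then to lines and points, and finally to contact maps. Section 7 gives the consequences for approximation and for relaxations.

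## 3 An Algorithm for Close Contact Maps

Replace each contact $\{i,j\}$ by the two *arcs* $(i,j)$ and $(j,i)$. The *tail* of $(i,j)$ is $i$, and $\bar a$ denotes the reverse of the arc $a$. Number the arcs of each map $1,2,\dots$ in lexicographic order. The arcs with the same tail as $a$ form an interval $[l(a),r(a)]$.

**Lemma 1** *Let $\varphi$ map a set of arcs of $G$, closed under reversal, to arcs of $H$. Suppose that $\varphi$ is strictly increasing and commutes with reversal, and that $a,b$ have the same tail if and only if $\varphi(a),\varphi(b)$ do. Then $\varphi$ defines an alignment which shares every contact in its domain.*

**Proof** Send the tail of $a$ to the tail of $\varphi(a)$. This map $f$ is well defined and strictly increasing. The arc $\varphi(i,j)$ has tail $f(i)$ and its reverse has tail $f(j)$, so it equals $(f(i),f(j))$. ◇

Conversely, every alignment induces such a map on its shared arcs. We relax these conditions to local ones. Fix an integer $K\ge0$. Give each arc $a$ of $G$ a variable $\varphi(a)$ ranging over the arcs of $H$, with the following constraints, the third being omitted for the last arc:

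- $(U_a)$ Each of $|\varphi(a)-a|$, $|l(\varphi(a))-l(a)|$ and $|r(\varphi(a))-r(a)|$ is at most $K$.
- $(R_a)$ $\varphi(\bar a)=\overline{\varphi(a)}$.
- $(S_a)$ $\varphi(a+1)=\varphi(a)+1$, and $a,a+1$ have the same tail if and only if their images do.

**Lemma 2** *If $K=2d$, some assignment violates at most $8d$ constraints. For any $K$, an assignment which violates $V$ constraints yields in polynomial time an alignment of cost at most $2(4K+1)V+d$.*

**Proof** An optimal alignment leaves $u_G$ arcs of $G$ and $u_H$ arcs of $H$ unshared, where $u_G+u_H=2d$. Extend its arc map arbitrarily. If $a$ is shared, equally many shared arcs precede $a$ and $\varphi(a)$. The same is true at the two boundaries of their tail intervals. So $(U_a)$ and $(R_a)$ hold. The constraint $(S_a)$ fails only if $a$ or $a+1$ is unshared, or if an unshared arc lies between their images. At most $4u_G+u_H\le8d$ constraints fail.

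For the second statement, discard the contact of $a$ if $(U_a)$ or $(R_a)$ fails, or if $|a-c|\le2K$ for some failed $(S_c)$. At most $(4K+1)V$ contacts are discarded. We check the conditions of Lemma 1 for two remaining arcs $a<b$.

They are immediate if $(S_c)$ holds for all $a\le c<b$. Otherwise $b-a>4K$, and hence $\varphi(b)-\varphi(a)>2K$. If $a$ and $b$ have the same tail, then
$$l(\varphi(b))\le a+K<b-K\le r(\varphi(a)),$$
so their images have the same tail. If their images have the same tail, then
$$l(b)\le\varphi(a)+K<\varphi(b)-K\le r(a),$$
so $a$ and $b$ do too. Thus Lemma 1 applies. The bound on the cost follows because $|E(G)|$ and $|E(H)|$ differ by at most $d$. ◇

A *unique game* is a set of constraints $x_v=\pi(x_u)$ on $n$ variables, where each $\pi$ is a permutation of a common label set. Gupta and Talwar [12] approximate the minimum number of violated constraints within $O(\log n)$. Their algorithm rounds a linear program and runs in randomized time polynomial in the size of the game, including the number of labels.

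**Proof of Theorem 1** We write the constraints as a unique game. Add two dummy labels. A constraint $\varphi(a)\in Y$ becomes a loop whose permutation has exactly $Y$ as its set of fixed points. Each $(R_a)$ and $(S_a)$ is given by a partial injection. Extend it to a permutation, and add a loop which requires membership in its domain. Loops and parallel edges can be subdivided by identity constraints.

The optimum at most doubles, and a labeling which violates $V$ constraints of the game violates at most $V$ original constraints. (An arc with a dummy label violates $(U_a)$ and is discarded.) For $K=2d$ we thus obtain $V=O(d\log m)$, and Lemma 2 gives cost $O(d^2\log m)$. We try every $K\le4m$ and return the best alignment. ◇

## 4 Lattices and Equations over the Integers

A *system* $S$ is a list of equations
$$x_{v_1}-x_{v_2}+x_{v_3}-x_{v_4}=\beta,\qquad\beta\in\mathbb Z, \tag{1}$$
in integer variables. Both variables and equations may repeat. We call the four positions in an equation its *slots*.

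Let $|S|$ be the number of equations and $\|S\|$ the largest $|\beta|$. The system $D\cdot S$ is obtained by multiplying all right-hand sides by $D$. The *norm* of an assignment is its largest absolute value. Let $\mathrm{unsat}_X(S)$ be the least fraction of equations violated by an assignment of norm at most $X$.

**Lemma 3** *From a basis of a full-rank lattice $\Lambda\subset\mathbb Q^k$, $k\ge2$, and a point $g\in\mathbb Q^k$, one can compute in polynomial time a system $S$ with $|S|,\|S\|\le k^{O(1)}$ such that:*

*(i) if $\mathrm{dist}(g,\Lambda)\le1$, then $S$ has a solution of norm $k^{O(1)}$;*

*(ii) for all integers $X\ge D\ge1$, if $D\cdot S$ has a solution of norm at most $X$, then $\mathrm{dist}(Dg,\Lambda)\le k^{O(1)}X$.*

**Proof** We first make the numbers short. Compute an LLL-reduced basis $b_1,\dots,b_k$ [16]. It satisfies $\prod\|b_i\|\le2^{k^2}|\det(b_1,\dots,b_k)|$. Babai's algorithm [4] finds a lattice vector within $2^{k/2}\mathrm{dist}(g,\Lambda)$ of $g$. Subtract it from $g$, which changes no $\mathrm{dist}(Dg,\Lambda)$. If now $\|g\|>2^k$, then $\mathrm{dist}(g,\Lambda)>1$, and we output the equation $x-x+x-x=1$.

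Otherwise, replace each $b_i$ shorter than $1/k$ by an integer multiple of length in $[1/k,2/k]$. The determinant inequality is preserved, and the distance from $g$ to the lattice grows by at most $1$. By Cramer's rule and Hadamard's inequality, every $v=\sum z_ib_i$ satisfies $|z_i|\,\|b_i\|\le2^{k^2}\|v\|$.

Put $W=k2^{k^2+k+1}$. If $\|v-g\|\le2$, then all $|z_i|\le W$, and $z_i=0$ whenever $\|b_i\|>W$. Delete the vectors longer than $W$ and let $B$ be the matrix of the others.

Put $\mu=kW$, and round the entries of $\mu B$ and $\mu g$ to the nearest integers to get $B'$ and $g'$. These entries have $O(k^2)$ bits, and
$$\|(B'z-Dg')-\mu(Bz-Dg)\|_\infty\le(k\|z\|_\infty+D)/2. \tag{2}$$
In case (i), therefore, $B'z+y=g'$ has an integer solution of norm at most $3\mu$.

Let $\ell$ be least with $2^\ell>3\mu$. Substitute for each coordinate of $y$ and $z$ a sum $\sum_{j<\ell}2^ju_j$ in new variables. We obtain equations $Au=g'$, which in case (i) have a solution with entries in $\{0,\pm1\}$. Conversely, a solution of $Au=Dg'$ of norm at most $2X$ gives $y,z$ of norm at most $12\mu X$. Then $\|Bz-Dg\|_\infty=O(kX)$ by (2).

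Now write $A=\sum_{j=0}^h2^jA_j$ and $g'=\sum_{j=0}^h2^jg_j$, with entries in $\{0,\pm1\}$ and $h=O(k^2)$. Introduce carry vectors $c_j$, with $c_0=c_{h+1}=0$, and the equations
$$A_ju+c_j-c_{j+1}-c_{j+1}=g_j .$$
Their sum with weights $2^j$ is $Au=g'$. Any solution of $Au=g'$ of norm at most $1$ extends to them, with integer carries of norm $k^{O(1)}$.

Introducing variables for partial sums, we reduce to $k^{O(1)}$ equations of the forms $x+y=z$ and $x=\beta$. With one more variable $x_0$, write these as $x-z+y-x_0=0$ and $x-x_0+x_0-x_0=\beta$. Setting $x_0=0$ proves (i). Subtracting $x_0$ from every variable in a solution of $D\cdot S$ gives a solution of $Au=Dg'$ of norm at most $2X$, which proves (ii). ◇

### 4.1 Amplifying the Gap

We next adapt Dinur's gap amplification [8], using walks of random length as in Radhakrishnan and Sudan [21]. We give the proof because we must keep the constraints linear, control the norms, and avoid any dependence on the number of labels.

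**Lemma 4** *There are absolute constants $C$ and $\alpha\in(0,1)$, and a polynomial-time map $S\mapsto S'$ on systems, with $|S'|\le C|S|$, $\|S'\|\le C\|S\|$ and $(D\cdot S)'=D\cdot S'$, such that for every $X$:*

*(i) if $S$ has a solution of norm at most $X$, then $S'$ has one of norm at most $CX$;*

*(ii) $\mathrm{unsat}_X(S')\ge\min\{2\,\mathrm{unsat}_{2X}(S),\alpha\}$.*

**Proof** Let $\delta=\mathrm{unsat}_{2X}(S)$. We use a large constant $T$. The constants hidden in $O$ and $\Omega$ do not depend on $T$.

*Step 1: an expander.* Make a vertex for each equation, to be labeled by four integers, one for each slot. On the slots occupied by a given variable, place a regular multigraph of fixed degree and edge expansion at least $1$. Each of its edges joins the corresponding vertices and demands that the two slots be equal. Add at every vertex a loop which demands its equation. Finally, superimpose a constant-degree spectral expander with no demands. The resulting multigraph is regular of constant degree. The nontrivial eigenvalues of its random walk have absolute value at most a constant $\lambda<1$.

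Every labeling of norm at most $2X$ violates an $\Omega(\delta)$ fraction of the edges. To see this, give each variable its most frequent slot value. By expansion, the number of dissenting slots is at most twice the number of violated equality edges. Every violated equation has a dissenting slot or a violated loop.

*Step 2: powering.* Each vertex $a$ now holds a vector $y_a\in\mathbb Z^s$, with $s=s(T)$. It contains an *opinion* on the label of every vertex within distance $T$ of $a$.

The test chooses a length uniformly in $[2T]$ and takes a random walk of that length from a uniform vertex $a$, ending at $b$. It demands that $a$ and $b$ agree wherever both have an opinion, and that these common opinions satisfy all edges among the vertices concerned. We claim that vectors of norm at most $2X$ fail with probability $\Omega(\min\{T\delta,1\})$.

Let $W_v$ be the distribution of the end of a walk from $v$ whose length is uniform in $\{0,\dots,T-1\}$. Let $\sigma(v)$ be the most likely opinion on $v$ of a vertex drawn from $W_v$. The set $F$ of edges violated by $\sigma$ has density $\phi=\Omega(\delta)$.

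For $vv'\in F$, independent vertices $a\sim W_v$ and $b\sim W_{v'}$ fail the demands of the test with probability at least $1/3$. Otherwise, let $p,p'$ be the distributions of their opinions on the pair $(v,v')$. Then $\sum p(\omega)p'(\omega)>2/3$, where the sum is over the values $\omega$ which satisfy the edge. So each of $p,p'$ gives mass more than $2/3$ to one such value. The two values coincide, since otherwise the sum is less than $2/3$. Their common value must be $(\sigma(v),\sigma(v'))$, a contradiction.

Let $Z$ count the steps of the walk which lie in $F$. If the test fails, let $Z^*$ count those among them which have fewer than $T$ steps before and fewer than $T$ steps after. If it passes, put $Z^*=0$. Summing over the $T^2$ choices of these two numbers of steps gives
$$\mathbb E Z^*\ge\frac{T^2}{2T}\cdot\frac{\phi}{3}.$$
By the standard spectral estimate [8], steps $i<j$ both lie in $F$ with probability at most $\phi(\phi+\lambda^{j-i-1})$. Hence $\mathbb EZ^2=O(T\phi+T^2\phi^2)$. The claim follows from $\Pr[Z^*>0]\ge(\mathbb EZ^*)^2/\mathbb EZ^2$.

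*Step 3: back to four terms.* Each test is a list of linear equations in $(y_a,y_b)$ with coefficients $0,\pm1$. Pad all lists to the same length $s_1=s_1(T)$. The sum of a random subset of a list has the form
$$\langle v,y_a\rangle+\langle v',y_b\rangle=\beta,\qquad\|v\|_\infty,\|v'\|_\infty\le s_1 .$$
If the test fails, this equation fails with probability at least $1/2$.

Take $L$ large in terms of $s$ and $s_1$. The variables of $S'$ are $h_a(w)$, for integer points $w\in[-3L,3L]^s$. Its equations are of two kinds, with equal total weight:
$$h_a(w+u)-h_a(w)+h_a(w')-h_a(w'+u)=0, \tag{3}$$
$$h_a(w+v)-h_a(w)+h_b(w+v')-h_b(w)=\beta. \tag{4}$$
Here $u,w,w'$ are uniform in $[L]^s$. In (3) the vertex $a$ is uniform, and in (4) we use a random test and a random subset. The weights are realized by repeating equations. The bounds on $|S'|$ and $\|S'\|$ and the identity $(D\cdot S)'=D\cdot S'$ follow from the construction. Taking $h_a(w)=\langle w,y_a\rangle$ proves (i).

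For (ii) we use self-correction as in [5]. Fix $h$ of norm at most $X$. Call $a$ *sound* if at most $1/100$ of its equations (3) fail. For such an $a$ write $\partial_v(w)=h_a(w+v)-h_a(w)$, and let $\|v\|_\infty\le s_1$. We have
$$\partial_v(w)=\partial_{u+v}(w)-\partial_u(w+v).$$
For large $L$, both $(u+v,w,w')$ and $(u,w+v,w'+v)$ are within $1/100$ of $(u,w,w')$ in total variation. So $\partial_v(w)=\partial_v(w')$ with probability at least $0.96$. Hence $\partial_v(w)$ takes some value $f(v)$ with at least this probability.

The identity $\partial_{v+v'}(w)=\partial_v(w)+\partial_{v'}(w+v)$ and a union bound give $f(v+v')=f(v)+f(v')$ whenever all three arguments have norm at most $s_1$. Thus $f(v)=\langle v,y_a\rangle$ for an integer vector $y_a$ of norm at most $2X$. For the other vertices put $y_a=0$.

Let $\nu$ be the fraction of vertices which are not sound, and let $\psi$ be the probability that these vectors fail the test of Step 2. Equations (3) fail with probability at least $\nu/100$. Equations (4) fail with probability at least $0.46(\psi-2\nu)$. So $h$ violates a fraction $\Omega(\psi)=\Omega(\min\{T\delta,1\})$ of $S'$. A sufficiently large $T$ gives (ii). ◇

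Applying Lemma 4 to the system $S$ of Lemma 3 a total of $\lceil\log_2|S|\rceil$ times, we obtain the following.

**Corollary 1** *There is an absolute constant $c_0$ such that from $(\Lambda,g)$ one can compute in polynomial time a system $S$ with $|S|,\|S\|\le k^{c_0}$ and the following properties. If $\mathrm{dist}(g,\Lambda)\le1$, then $S$ has a solution of norm at most $k^{c_0}$. For all integers $X\ge D\ge1$, if $\mathrm{dist}(Dg,\Lambda)>k^{c_0}X$, then $\mathrm{unsat}_X(D\cdot S)\ge\alpha$.*

## 5 Lines, Points and Joints

A *line system* is a bipartite multigraph on *line nodes* and *point nodes*. Each point node $w$ carries an integer $\tau_w\ge3$, and each edge $e$ carries an integer *offset* $o_e$. A labeling gives each line node $u$ a pair $(A_u,B_u)\in\mathbb Z^2$ and each point node $w$ an integer $Y_w$. It satisfies the edge $e=uw$ if
$$Y_w=A_u+\tau_wB_u+o_e. \tag{5}$$
Let $\mathrm{val}_N$ be the largest fraction of edges satisfied by a labeling with all $|A_u|,|B_u|\le N$.

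**Theorem 3** *For every $\eta>0$ there are positive integers $C,D$ and a polynomial-time map from systems $S$ to line systems, with all $\tau_w\le C$ and $|o_e|\le C\|S\|$, such that:*

*(i) if $S$ has a solution of norm at most $X$, then a labeling of norm at most $CX$ satisfies every edge;*

*(ii) if $N\ge\max\{1,\|S\|\}$ and $\mathrm{unsat}_{CN}(D\cdot S)\ge\alpha$, then $\mathrm{val}_N\le\eta$.*

Constraint (5) compares an affine function on a line with a value at a point, as low-degree tests over finite fields do [3]. Over the integers we analyze it with the joints theorem.

### 5.1 Most Points Are Flat

A *joint* of a set of lines in $\mathbb R^{h+1}$ is a point lying on $h+1$ of them with linearly independent directions. The joints theorem states that $n$ lines have $O_h(n^{1+1/h})$ joints. It is due to Guth and Katz [13] for $h=2$, and to Kaplan, Sharir and Shustin [15] and Quilodrán [20] in general.

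Let $s\ge3$, and put $\tau(z)=z_1+z_2+z_3$ for $z\in\mathbb R^s$. Fix a finite set $\mathcal B\subset\mathbb Z^s$ with $\tau(b)=1$ for every $b\in\mathcal B$, and let $Q=[R]^s$. Suppose we are given a function $Y:Q\to\mathbb R$, and an affine function $F_\lambda$ on every line $\lambda=z+\mathbb Rb$ with $z\in Q$ and $b\in\mathcal B$.

Call $b$ *good at $z$* if $F_\lambda(z)=Y(z)$ for $\lambda=z+\mathbb Rb$. Call $z$ *flat* if there is $y\in\mathbb R^s$ such that
$$F_\lambda(z+b)-F_\lambda(z)=\langle b,y\rangle\qquad\text{for every } b \text{ good at } z. \tag{6}$$

**Lemma 5** *All but $O(R^{s-1/s})$ points of $Q$ are flat. The constant depends only on $s$ and $\mathcal B$.*

**Proof** The graph of each $F_\lambda$ is a line in $\mathbb R^{s+1}$. Suppose that $z$ is not flat. Then some linear relation among the good directions fails for the left-hand sides of (6). Since the relations of minimal support span all relations, we may take one supported on a minimal dependent set $b_0,\dots,b_h$.

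Its span $W$ has dimension $h\le s$, and $h\ge2$ because no two members of $\mathcal B$ are parallel. The $h+1$ corresponding graphs pass through $(z,Y(z))$ and have independent directions. They form a joint in $(z+W)\times\mathbb R$.

Now fix $b_0,\dots,b_h$. Every line which has one of these directions and meets $Q$ contains an integer point with $\tau=0$ and with coordinates $O(R)$. So there are $O(R^{s-1})$ such lines, and a translate $P$ of $W$ contains $n_P=O(R^{h-1})$ of them. By the joints theorem, the number of points $z$ arising from this set of directions is
$$O\Big(\sum_Pn_P^{1+1/h}\Big)=O\big(R^{s-1}R^{(h-1)/h}\big)=O(R^{s-1/s}).$$
Summing over the subsets of $\mathcal B$ completes the proof. ◇

### 5.2 The Construction

We first prepare $S$. Fix a variable $v_0$. For each equation of $S$ add thirteen equations with right-hand side $0$. One has slots $(v_0,v_0,v_0,v_0)$. The others have slots
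$$(v,v,v_0,v_0),\qquad(v_0,v,v,v_0),\qquad(v_0,v_0,v,v),$$
for each of the four variables $v$ of the equation. Every assignment satisfies the added equations. Call the enlarged list $S^+$.

For $e\in S^+$, let $v(e,j)$ be the variable in slot $j$. Let $\beta_{e,4}$ be the right-hand side, and put $\beta_{e,j}=0$ for $j\le3$. Let $\ell_1,\ell_2,\ell_3$ be the unit vectors of $\mathbb Z^3$, and $\ell_4=\ell_1-\ell_2+\ell_3$.

Consider the following two-prover game, with integer parameters $D\ge1$ and $X\ge\|S\|$. Choose $e\in S^+$ and $j\in[4]$ uniformly. The first prover receives $e$ and answers $y\in D^{-1}\mathbb Z^3$ of norm at most $X$. The second receives $(v(e,j),j)$ and answers $\xi\in D^{-1}\mathbb Z$ with $|\xi|\le4X$. They win if
$$\langle\ell_j,y\rangle=\xi+\beta_{e,j}.$$

**Lemma 6** *There is an absolute constant $\omega<1$ such that, if $\mathrm{unsat}_{8DX}(D\cdot S)\ge\alpha$, the $t$-fold parallel repetition of this game has value at most $\omega^t$.*

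**Proof** Let $f_j(v)$ be the second prover's answer to $(v,j)$ in a single game. Evaluate equations by using $f_j$ in slot $j$. Suppose an equation and its thirteen companions all hold. Then the four functions $f_j(v)-f_j(v_0)$ agree on its variables, and their common values satisfy it.

The integer assignment $D(f_1(v)-f_1(v_0))$ has norm at most $8DX$, so it violates at least an $\alpha$ fraction of $D\cdot S$. Hence at least $\alpha/14$ of the equations of $S^+$ fail. On each of them the provers lose for some $j$, so the value is at most $1-\alpha/56$.

This is a projection game: the first answer determines the only acceptable second answer. Rao [22] proved that the $t$-fold repetition of a projection game of value at most $1-\delta$ has value at most $(1-\delta/2)^{\Omega(\delta t)}$, regardless of the sizes of the answer sets. ◇

Choose $t\ge2$ with $\omega^t<\eta/4$, and an integer $K\ge2t/\eta$. Put $s=3t$. For $U=(e_1,\dots,e_t)\in(S^+)^t$ and $J=(j_1,\dots,j_t)\in[4]^t$, write
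$$U|_J=(v(e_i,j_i))_{i\le t},\qquad\beta_{U,J}=(\beta_{e_i,j_i})_{i\le t}.$$
For $\kappa\in[K]$ define
$$c_\kappa=(1,\kappa,\dots,\kappa^{t-1})\in\mathbb Z^t,\qquad b_{J,\kappa}=(\ell_{j_1},\kappa\ell_{j_2},\dots,\kappa^{t-1}\ell_{j_t})\in\mathbb Z^s .$$
The vectors $b_{J,\kappa}$ are distinct and have $\tau=1$. They form our set $\mathcal B$.

Choose $R$ so that, by Lemma 5, at most an $\eta/4$ fraction of $Q=[R]^s$ can fail to be flat. Let $D$ be a positive common multiple of all nonzero minors of the matrix with rows $b_{J,\kappa}$ and of the matrix with rows $c_\kappa$. All these constants depend only on $\eta$.

A *field* $\mathbf U=(U_\zeta)_{\zeta\in Q}$ places a tuple $U_\zeta\in(S^+)^t$ at every point of $Q$. The line system has one edge for each quadruple $(\mathbf U,z,J,\kappa)$ with $z\in Q$. Writing $\lambda=z+\mathbb Rb_{J,\kappa}$, this edge has:

- the point node $\big(z,(U_\zeta)_{\zeta\ne z}\big)$, which carries the integer $\tau(z)$;
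- the line node $\big(\lambda,\ (U_\zeta)_{\zeta\in Q\setminus\lambda},\ (U_\zeta|_J)_{\zeta\in Q\cap\lambda}\big)$;
- the offset
$$o=\sum_{\zeta\in Q\cap\lambda}\big(\tau(z)-\tau(\zeta)\big)\,\langle c_\kappa,\beta_{U_\zeta,J}\rangle. \tag{7}$$

Thus a point node knows nothing about the tuple placed at its own point, and a line node knows only the second prover's question there. Hiding a few coordinates among many in this way is in the spirit of Feige and Kilian [9]. The number of edges is polynomial in $|S|$, and the bounds on $\tau_w$ and $o_e$ hold.

**Proof of Theorem 3** (i) Let $x$ solve $S$. Let $y_U\in\mathbb Z^s$ list the values of the first three slots of the equations in $U$, and let $x_V$ list the values of a tuple $V$ of variables. Then
$$\langle b_{J,\kappa},y_U\rangle=\langle c_\kappa,\ x_{U|_J}+\beta_{U,J}\rangle. \tag{8}$$
Label a point node by
$$Y=\sum_{\zeta\ne z}\langle z-\zeta,y_{U_\zeta}\rangle .$$
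For a line node consider the affine function
$$z\ \mapsto\ \sum_{\zeta\in Q\setminus\lambda}\langle z-\zeta,y_{U_\zeta}\rangle+\sum_{\zeta\in Q\cap\lambda}\big(\tau(z)-\tau(\zeta)\big)\langle c_\kappa,x_{U_\zeta|_J}\rangle$$
on $\lambda$. It depends only on the node. Since $\tau$ maps $\lambda\cap\mathbb Z^s$ bijectively onto $\mathbb Z$, the function equals $A+\tau(z)B$ with integers $A,B=O(X)$. We take these as the label.

For $z,\zeta\in\lambda$ we have $z-\zeta=(\tau(z)-\tau(\zeta))b_{J,\kappa}$. So (7) and (8) give (5).

(ii) Suppose a labeling with $|A_u|,|B_u|\le N$ satisfies more than an $\eta$ fraction of the edges. Fix a field $\mathbf U$. The point labels define a function $Y$ on $Q$. For each line $\lambda$, the right-hand side of (5) is an affine function $F_\lambda$ of $z$, by (7). An edge is satisfied exactly when its direction is good at $z$. The increment of $F_\lambda$ along $b_{J,\kappa}$ is
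$$B_u+\sum_{\zeta\in Q\cap\lambda}\langle c_\kappa,\beta_{U_\zeta,J}\rangle, \tag{9}$$
which is an integer of size $O(N)$.

Now choose $(\mathbf U,z,J)$ uniformly. Since $t/K\le\eta/2$, with probability at least $\eta/2$ there are at least $t$ values of $\kappa$ for which $b_{J,\kappa}$ is good at $z$. With probability at least $\eta/4$, this holds and $z$ is also flat. Fix $z$ and all $U_\zeta$ with $\zeta\ne z$ so that this probability, now over $U=U_z$ and $J$, is still at least $\eta/4$. We describe strategies for the repeated game.

The first prover knows $U$, and hence the whole field. If $z$ is flat, he answers a basic solution $y$ of (6), that is, one whose free coordinates are zero. Otherwise he answers $0$.

The second prover knows $J$ and $U|_J$. For each $\kappa$ she therefore knows the line node. The point node is fixed. She also knows the offset, because the term $\zeta=z$ in (7) vanishes. So she knows which $b_{J,\kappa}$ are good at $z$. She knows as well the number $\sigma_\kappa$ obtained from (9) by omitting the term $\zeta=z$.

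If at least $t$ values of $\kappa$ are good, she takes the first $t$ and answers the unique solution $\xi\in\mathbb Q^t$ of the Vandermonde system $\langle c_\kappa,\xi\rangle=\sigma_\kappa$. Otherwise she answers $0$.

By Cramer's rule, all answers have entries in $D^{-1}\mathbb Z$ and norm at most $X=C'N$, where the integer $C'$ depends only on $\eta$. Suppose $z$ is flat and $t$ values are good. Write $y=(y_1,\dots,y_t)$ with $y_i\in\mathbb Q^3$. For each of the $t$ chosen values of $\kappa$, (6) and (9) give
$$\sum_{i=1}^t\kappa^{i-1}\langle\ell_{j_i},y_i\rangle=\sigma_\kappa+\langle c_\kappa,\beta_{U,J}\rangle=\sum_{i=1}^t\kappa^{i-1}(\xi_i+\beta_{e_i,j_i}).$$
Hence $\langle\ell_{j_i},y_i\rangle=\xi_i+\beta_{e_i,j_i}$ for every $i$. The provers win with probability at least $\eta/4>\omega^t$. For $C\ge8DC'$ this contradicts Lemma 6. ◇

## 6 From Line Systems to Contact Maps

A finite set with two total orders, the *left* and the *right* order, defines a contact map of degree one. Its elements are the contacts. We list all left endpoints in the left order, followed by all right endpoints in the right order. For two such maps, the sets of contacts shared by alignments correspond to the partial bijections which preserve both orders.

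Fix a line system with $q\ge2$ edges, and order its nodes and edges arbitrarily. Let $N$ be at least every $\tau_w$ and every $|o_e|$. We define two maps $G_0,H_0$. Both have the contacts $(e,p)$, where $e=uw$ is an edge and $p\in[N]^2$. The *height* of $(e,p)$ is
$$p_1+\tau_wp_2\ \text{ in } G_0,\qquad p_1+\tau_wp_2+o_e\ \text{ in } H_0 .$$
In each map the left order is lexicographic in $(u,p_1,p_2,e)$, and the right order is lexicographic in $(w,\text{height},e,p_2)$.

We next make contacts with different $e$ hard to confuse. Fix $\theta\in(0,1)$, and for an integer $M$ let $\ell=\lceil\theta M\rceil$. A permutation of length $M$ has a common pattern of length $\ell$ with at most $\binom M\ell^2M!/\ell!$ permutations. So a greedy choice gives at least $\ell!/4^M$ permutations, no two of which have such a pattern in common.

Take the least $M$ for which this number is at least $q$. Since $\log(\ell!/4^M)=(\theta+o(1))M\log M$, we have $M=O(\log q)$ and $M!=q^{O(1)}$. The greedy choice thus takes polynomial time. Give each edge $e$ its own permutation $\pi_e$ from this family.

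Replace each contact $(e,p)$ by a *bundle* of $M$ contacts, consecutive in both orders and arranged according to $\pi_e$. This gives maps $G,H$ with $m=qMN^2$ contacts each.

**Lemma 7** *(i) If a labeling of norm at most $X$ satisfies every edge, then $\mathrm{ov}(G,H)\ge m-2qMXN$.*

*(ii) If $\mathrm{val}_N\le\theta^3$, then $\mathrm{ov}(G,H)\le13\theta m$.*

**Proof** (i) Map the bundle $(e,p)$ onto the bundle $(e,p+(A_u,B_u))$ whenever the latter exists. This omits at most $2XN$ bundles for each edge. Translations preserve the lexicographic order, so the left order is preserved. By (5), every height at $w$ increases by the same number $Y_w$, so the right order is preserved too.

(ii) Fix an alignment. Call a bundle of $G$ *linked* to a bundle of $H$ if some contact of the first is mapped to a contact of the second. We use repeatedly that a chain in a product of total orders of sizes $n_1$ and $n_2$ has at most $n_1+n_2$ elements.

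The linked pairs form a chain, so there are at most $2qN^2$ of them. Pairs with different edges therefore account for at most $2qN^2\cdot\theta M=2\theta m$ shared contacts. Let $Z$ be the set of bundles $(e,p)$ of $G$ which are linked to some bundle $(e,p')$ with the same edge. It suffices to show that $Z$ has density at most $11\theta$.

For each such link, with $e=uw$, put $p'$ into a list $\mathcal L(u,p)$. Also put $p'_1+\tau_wp'_2+o_e$ into a list $\mathcal L(w,p_1+\tau_wp_2)$. Lists contain no repetitions.

For fixed $u$, the pairs $(p,p')$ obtained form a chain, by the left order. So the mean size of $\mathcal L(u,p)$ over uniform $p$ is at most $2$.

For fixed $w$, the pairs of heights form a chain, by the right order. It has at most $(2\tau_w+4)N\le4\tau_wN$ elements. A uniform $p$ has any given height with probability at most $2/(\tau_wN)$. So the mean size of $\mathcal L(w,p_1+\tau_wp_2)$ is at most $8$.

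By Markov's inequality, for all but a $10\theta$ fraction of the pairs $(e,p)$, both lists have size at most $1/\theta$.

Now choose a single uniform $p\in[N]^2$ for the whole line system. Label each $u$ by a random member of $\mathcal L(u,p)$ and each $w$ by a random member of $\mathcal L(w,p_1+\tau_wp_2)$, independently. Use zero when a list is empty. If $(e,p)\in Z$ and both its lists are short, then $e$ is satisfied with probability at least $\theta^2$. Therefore
$$\theta^2\Big(\frac{|Z|}{qN^2}-10\theta\Big)\le\mathrm{val}_N\le\theta^3 ,$$
as required. ◇

### 6.1 Folding in the Cubic Lattice

Suppose that every contact of a map of degree one has a *site* in $[N]^2$, which is also the site of its two endpoints. A *tour* is a sequence of sites in which consecutive terms differ by at most one in each coordinate. It must contain the sites of all endpoints, in their order, as a subsequence. Its *congestion* is the largest number of occurrences of one site.

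**Lemma 8** *Given a tour of congestion $\Gamma$, one can construct in polynomial time a self-avoiding walk in $\mathbb Z^3$ with $O(\Gamma^2N^2)$ residues whose contact map is the given map, up to isolated vertices.*

**Proof** Make a *station* for each contact, and one for each term of the tour which does not represent an endpoint. Number the stations at the site $p$ by indices $0\le i<\Gamma$. Give station $i$ the center $c=(12(\Gamma p_1+i),12p_2)$ in the plane.

Each term of the tour becomes a horizontal *piece* at its station. For the later endpoint of a contact, the piece is $c+\{0\}\times[-4,4]$ at level $1$. For every other term it is $c+[-4,4]\times\{0\}$ at level $0$. The ends of all pieces project to distinct points of $(4\mathbb Z)^2$.

We join the end of each piece to the start of the next. The connection rises vertically, follows a horizontal route, and descends vertically. For the route take a simple path in the grid $(2\mathbb Z)^2$ which meets $(4\mathbb Z)^2$ only at its ends. Using the grid lines with a coordinate congruent to $2$ modulo $4$, we can give it length $O(\Gamma)$ and keep it within distance $O(1)$ of the bounding box of its ends.

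Two routes can then meet only if their sites are at distance $O(1)$. So each route meets $O(\Gamma)$ others. Assign the routes even levels between $4$ and $O(\Gamma)$ greedily, so that routes which meet get different levels. The resulting walk is self-avoiding. The tour has at most $\Gamma N^2$ terms, so the walk has length $O(\Gamma^2N^2)$.

After the pieces at level $1$ are removed, the rest of the walk consists of disjoint paths of the grid $(2\mathbb Z)^3$. These have no contacts within or between them. A point of a piece at level $1$ has no horizontal neighbor on the walk outside that piece. It has an upper neighbor on the walk only at an end of the piece, where the two are consecutive. It has a lower neighbor on the walk exactly at the center. So the contacts are precisely the prescribed ones. ◇

**Lemma 9** *Give the contacts of the bundle $(e,p)$ the site $p$. Then $G$ and $H$ have tours whose congestion is bounded by a polynomial in $q$, $M$, $\tau^*=\max\tau_w$ and $o^*=1+\max|o_e|$, independently of $N$.*

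**Proof** Join the sites of consecutive endpoints by straight segments rounded to the grid. Divide the endpoints into *runs*: the left endpoints with a given $(u,p_1)$, and the right endpoints with a given $(w,\text{height},e)$. A run advances monotonically along a line on which $p_1$ or $p_1+\tau_wp_2$ is constant. It has at most $qM$ endpoints at one site.

The heights which occur at a point node form an interval, by the choice of $N$. So consecutive runs of the same node lie on parallel lines whose constants differ by at most $2o^*$. Consider the part of the tour which traverses a run and moves to the next run of that node. It stays within distance $O(o^*)$ of the line of the run, and visits any site $O(qM)$ times.

A site is this close to the lines of $O(q\tau^*o^*)$ runs. The passages from one node to the next add $O(q)$ further visits. ◇

### 6.2 The Final Reduction

**Proof of Theorem 2** Put $\theta=\varepsilon/13$, and take $C,D$ from Theorem 3 with $\eta=\theta^3$. Let $P>D$ be a fixed prime. Let $b_1,\dots,b_k$ be the basis of the given lattice $\Lambda$, where we may assume $k\ge2$.

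We begin with the reduction of Goldreich, Micciancio, Safra and Seifert [11], using $P$ in place of $2$. For $i\in[k]$, let $\Lambda_i$ be the sublattice obtained by replacing $b_i$ with $Pb_i$. Consider the pairs $(\Lambda_i,jb_i)$ with $j\in[P-1]$.

A shortest vector of $\Lambda$ has a coefficient not divisible by $P$. So if its length is at most $1$, then $\mathrm{dist}(jb_i,\Lambda_i)\le1$ for some pair. On the other hand, $Djb_i\in\Lambda\setminus\Lambda_i$ for every pair. So if the shortest vector is longer than $k^c$, then $\mathrm{dist}(Djb_i,\Lambda_i)>k^c$ for all pairs.

To each pair apply Corollary 1 and Theorem 3. Construct $G,H$ with $N=k^b$, for a constant $b$ to be chosen, and fold them by Lemmas 8 and 9.

There is a constant $a$, depending on $\varepsilon$ but not on $b$, such that $k^a$ bounds all of the following: $\|S\|$, $q$, $M$, $\tau^*$, $o^*$, the congestion, and the norm of the satisfying labeling when $\mathrm{dist}(jb_i,\Lambda_i)\le1$. Since $m\ge N^2$, we can choose an integer $b\ge a$ so large that $N\ge D$, that $2k^{3a}N\le m^{1/2+\varepsilon}$, and that the $O(k^{2a}N^2)$ residues of each walk number at most $m^{1+\varepsilon}$. Then choose $c$ with $k^c\ge k^{c_0}CN$.

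If the shortest vector has length at most $1$, Lemma 7(i) gives $\mathrm{ov}(G,H)\ge m-m^{1/2+\varepsilon}$ for at least one pair. If it is longer than $k^c$, every pair has $\mathrm{unsat}_{CN}(D\cdot S)\ge\alpha$ by Corollary 1. Then $\mathrm{val}_N\le\theta^3$ by Theorem 3, and $\mathrm{ov}(G,H)\le\varepsilon m$ by Lemma 7(ii). We accept if and only if some pair is reported to have large overlap. ◇

## 7 On the Strength of Efficient Relaxations

The two theorems determine, under Hypothesis L, the exponent of approximation for the distance.

**Corollary 2** *The contact map distance can be approximated within $O(\sqrt{m\log m})$ in randomized polynomial time. Under Hypothesis L it cannot be so approximated within $m^{1/2-\varepsilon}$, for any $\varepsilon>0$. For self-avoiding walks in $\mathbb Z^3$, both statements also hold with $m$ replaced by the number $n$ of residues in the longer walk.*

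**Proof** Every alignment costs at most $2m$. So Theorem 1 is exact when $d=0$, and otherwise has ratio $O(\min\{d\log m,\ m/d\})=O(\sqrt{m\log m})$. Theorem 2, with a smaller parameter $\varepsilon'$, separates $d\le2m^{1/2+\varepsilon'}$ from $d\ge m$. All walks have $m\le3n$, and those of Theorem 2 have $n\le m^{1+\varepsilon'}$. ◇

The same bounds hold for the normalized metric $1-\mathrm{ov}/m$ of [23], because $d/2\le m-\mathrm{ov}\le d$. They also hold for the number of deletions needed to reduce two permutations of length $m$ to a common pattern, because the maps of Section 6 are permutations.

Branch and cut relies on upper bounds for the overlap, such as the relaxation with clique inequalities of [7]. Theorem 2 limits every such bound that can be computed in polynomial time, whichever cuts it uses.

**Corollary 3** *Assume Hypothesis L, and let $z(G,H)\ge\mathrm{ov}(G,H)$ be computable in polynomial time. For every $\varepsilon\in(0,1/2)$ and for arbitrarily large $m$, there are two self-avoiding walks in $\mathbb Z^3$, with $m$ contacts each, such that*
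$$\mathrm{ov}(G,H)\le\varepsilon m\qquad\text{and}\qquad z(G,H)\ge m-m^{1/2+\varepsilon}.$$

**Proof** Otherwise, comparing $z$ with $m-m^{1/2+\varepsilon}$ would solve the problem of Theorem 2 for all large $m$. ◇

These are worst-case statements. Our walks have $m^{1+\varepsilon}$ residues at most, but they are not compact, and we make no claim about the folds found in nature. It remains open whether the threshold persists for compact walks, and whether the exponent $1/2$ can be derived from $P\ne NP$ alone.
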